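# Funnel control with unknown input gain: the exact noise threshold for inputs proportional to the load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking with prescribed performance from noisy output measurements. The systems are nonlinear and multi-input multi-output, with known relative degree $r\ge2$, bounded-input bounded-output internal dynamics, and an unknown gain matrix with positive definite symmetric part. Let the *load* $A$ be an input amplitude that outweighs the perturbations. The controller knows neither $A$ nor the size of the gain. We determine the nonincreasing functions $\nu$ for which one controller can tolerate all noise of amplitude $\nu(A)$ with an input of order $A$, uniformly in the size of the gain. The condition is $\int^\infty\nu(A)^{1/r}\,dA/A<\infty$. If it holds, a derivative-free switching controller tracks references in $W^{r,\infty}$ with $\|u\|_\infty\le\kappa A$. Here $\kappa>1$ can be prescribed, and $A$ must exceed a threshold that is invariant under scaling of the gain. If the condition fails, no causal controller attains any finite $\kappa$, even for the scalar systems $y^{(r)}=\gamma u+1$.

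## 1. Introduction

Funnel control [2] keeps the tracking error of an uncertain system in a region chosen in advance. It uses only structural information: the relative degree, stability of the internal dynamics and the sign of the input gain. We refer to the survey [3].

For relative degree $r\ge2$, standard designs such as [4] feed back $r-1$ derivatives of the output. These can be avoided by switching [5], by backstepping [6], or by high-gain observers that are sufficiently fast for the plant at hand [7, 8]. Funnel pre-compensators [9, 10] also avoid them, but for $r\ge3$ they need an estimate of the gain. Schaa and Berger [1] recently gave a simple input-filter controller that needs no such estimate.

Their work leaves two questions open. The input is shown to be bounded, but is not compared with the input that the task requires. Measurement noise is excluded, and sensitivity to it is described as inherent to funnel control. Elsewhere, Lipschitz noise is usually absorbed into the reference [3], recent prescribed performance observers have been tested against noise numerically [11, 12], and the effect of noise on barrier-function sliding mode control is analyzed in [13]. We know of no published result that determines how much noise can be tolerated when the gain is unknown.

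The two questions are linked. A controller that does not know the gain must raise its input until the effect shows in the measurement, and noise delays that moment. If the input rises quickly, it overshoots the required value. If it rises slowly, the error leaves the funnel.

We resolve this conflict for the system class of [1]. Suppose that under load $A$ the noise is bounded by $\nu(A)$, with $\nu$ nonincreasing. An input bound $\kappa A$ for all large $A$, uniform in the size of the gain, is attainable if and only if

$$\int_1^\infty \nu(A)^{1/r}\,\frac{dA}{A}<\infty. \tag{1}$$

Under (1), every $\kappa>1$ is attainable for references in $W^{r,\infty}$ and measurable noise (Theorem 2). Otherwise no finite $\kappa$ is (Theorem 6). Thus $\nu(A)=(1+\ln A)^{-p}$ is admissible exactly when $p>r$. By comparison, the controller of [1] can become undefined under noise of order $1/A$ (Remark 7). For disturbed integrator chains with scalar gain, we also compare our input with that of a controller that knows the plant and the future (Corollary 3).

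Several ingredients are borrowed. Raising a gain when a threshold is reached goes back at least to Miller and Davison [5]. The nested error variables are those of [4] with constant gains. The observer is the usual high-gain observer, and the fractional powers of the noise level in differentiation errors are well known [14, 15]. Condition (1) arises as a blow-up time, in the manner of Keller and Osserman [16, 17]. What we add is a mechanism that reads the unknown time scale off a short probing pulse, at a cost of order $\nu^{1/r}$ in funnel width per attempt, and a proof that the resulting condition cannot be weakened.

Section 2 formulates the problem. Section 3 contains the controller and its analysis, and Section 4 proves the converse by means of an example. Section 5 concludes.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the essential supremum norm. The spaces $\mathcal C^k$, $L^\infty$, $L^\infty_{\rm loc}$ and $W^{k,\infty}$ have their usual meaning, and $\operatorname{sat}(v)=v/\max\{1,\|v\|\}$.

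The letter $c$ denotes positive constants that depend only on $r$ and may change from line to line. The coefficients of a polynomial of degree less than $r$ are at most $c$ times its supremum on $[0,1]$. With Taylor's formula this gives, for $g\in W^{r,\infty}([t-h,t],\mathbb R^n)$,

$$h^i\|g^{(i)}(t)\|\le c\big(\|g\|_\infty+h^r\|g^{(r)}\|_\infty\big),\qquad 0\le i<r. \tag{2}$$

## 2. Problem formulation

### 2.1. System class

We consider the systems of [1] with an explicit disturbance $d\in L^\infty([t_0,\infty),\mathbb R^n)$:

$$\begin{aligned}
y^{(r)}(t)&=\sum_{i=1}^{r-1}R_iy^{(i)}(t)+f\big(\mathbf T(y,\dots,y^{(r-1)})(t)\big)+\Gamma u(t)+d(t),\\
y|_{[0,t_0]}&=y^0\in\mathcal C^{r-1}([0,t_0],\mathbb R^n).
\end{aligned}\tag{3}$$

Here $r\ge2$, $R_i,\Gamma\in\mathbb R^{n\times n}$ and $f\in\mathcal C(\mathbb R^q,\mathbb R^n)$. The operator $\mathbf T:\mathcal C(\mathbb R_{\ge0},\mathbb R^n)^r\to L^\infty_{\rm loc}([t_0,\infty),\mathbb R^q)$ has three properties.

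1. *Causality.* The restriction $\mathbf T(w)|_{[t_0,t]}$ depends only on $w|_{[0,t]}$.
2. *Local Lipschitz property.* For each $t\ge t_0$ and each continuous $w$ on $[0,t]$ there are $\Delta,\delta,K>0$ as follows. Any continuous extensions $w_1,w_2$ of $w$ that stay within $\delta$ of $w(t)$ on $[t,t+\Delta]$ satisfy $\|\mathbf T(w_1)-\mathbf T(w_2)\|_\infty\le K\|w_1-w_2\|_\infty$ on that interval.
3. *BIBO property.* For each $K_0$ there is $K_1$ such that $\|w_1\|_\infty\le K_0$ implies $\|\mathbf T(w_1,\dots,w_r)\|_\infty\le K_1$.

The smallest eigenvalue $\gamma$ of $\frac12(\Gamma+\Gamma^\top)$ is assumed positive, and we put

$$M=\|\Gamma\|/\gamma\ge1 .$$

The number $M$ is unchanged when $\Gamma$ is multiplied by a positive scalar, and $M=1$ if $n=1$. Neither $\gamma$ nor $M$ is known to the controller.

### 2.2. Control objective

Fix $\varphi\in W^{1,\infty}([t_0,\infty),\mathbb R)$ with $\inf\varphi>0$, and fix $\alpha\in[0,1)$. For a reference $y_{\rm ref}\in W^{r,\infty}([t_0,\infty),\mathbb R^n)$ let $e=y-y_{\rm ref}$, and assume $\varphi(t_0)\|e(t_0)\|\le\alpha$. The controller receives only

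$$\hat e(t)=e(t)+\eta(t),$$

where the noise $\eta$ is measurable and defined at every $t$.

Let a nonincreasing function $\nu:[1,\infty)\to(0,\infty)$ and a number $\kappa>1$ be given. We seek one controller, depending only on $n,r,\varphi,\alpha,\nu,\kappa$, that achieves $\varphi(t)\|e(t)\|<1$ for all $t\ge t_0$ and $\|u\|_\infty\le\kappa A$ whenever

$$A\ge A^*,\qquad \|d-y_{\rm ref}^{(r)}\|_\infty+D_0\le\gamma A,\qquad \sup_{t\ge t_0}\|\eta(t)\|\le\nu(A). \tag{4}$$

The threshold $A^*$ may depend on the system only through $M$. The constant $D_0\ge0$ accounts for the drift and the initial data, and may depend on $R_i,f,\mathbf T,y^0,y_{\rm ref}$ and $M$. In particular, *neither constant may depend on the size of $\Gamma$*. The load $A$ is not known to the controller.

## 3. Controller design

Choose $\lambda\in(1,2]$ with $\lambda^3\le\kappa$ and a unit vector $b\in\mathbb R^n$. Put

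$$\sigma=\|\dot\varphi/\varphi\|_\infty,\qquad \mu=\frac{1-\alpha}{2\|\varphi\|_\infty}.$$

The design parameters are a number $A_0\ge1$ and positive sequences $(S_j)$ and $(\delta_j)$. With $A_j=\lambda^jA_0$, they must satisfy

$$\begin{gathered}
S_j\le S_{j+1}\le\lambda S_j,\qquad S_j\to\infty,\qquad \tfrac12\delta_j\le\delta_{j+1}\le\delta_j,\\
2S_j^r\,\nu(A_j)\le\mu\delta_j,\qquad \sum_{j\ge0}S_j^{3r-1}\delta_j^{1/r}\le\tfrac14 .
\end{gathered}\tag{5}$$

**Lemma 1.** *If (1) holds, then for every $S_0\ge1$ there are parameters satisfying (5).*

*Proof.* Let $a_j=(2\nu(A_j)/\mu)^{1/r}$ and $\Sigma=\sum_j a_j$. By (1) and the integral test, we can choose $A_0$ so that $\Sigma\le1/(32rS_0^{3r})$.

For $l\ge1$ choose $j_l$ with $\sum_j\min\{a_j,a_{j_l}\}\le2^{-l}\Sigma$, and set

$$a_j'=a_j+\sum_{l\ge1}\min\{a_j,a_{j_l}\},\qquad a_j''=\max_{i\le j}2^{(i-j)/r}a_i' .$$

The sequence $(a_j')$ is nonincreasing, its sum is at most $2\Sigma$, and $a_j'/a_j\to\infty$. Hence $2^{-1/r}a_j''\le a_{j+1}''\le a_j''$. Since $1-2^{-1/r}\ge1/(2r)$, we also have $\sum_j a_j''\le4r\Sigma$. Put $\delta_j=(S_0a_j'')^r$, so that $S_0^{3r-1}\sum_j\delta_j^{1/r}\le1/8$.

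Choose $0=n_0<n_1<\cdots$ such that, for $l\ge1$,

$$a_j''\ge\lambda^la_j\quad(j\ge n_l),\qquad (S_0\lambda^l)^{3r-1}\sum_{j\ge n_l}\delta_j^{1/r}\le2^{-l-3}.$$

Then $S_j=S_0\lambda^l$ for $n_l\le j<n_{l+1}$ satisfies (5). ∎

From these parameters we form

$$U_j=\lambda^3A_j,\qquad \varepsilon_j=S_j^{-2}\delta_j^{1/r},\qquad \rho_j=S_j^{3r-3}\delta_j^{1/r},\qquad B_j=\tfrac12+\sum_{i<j}S_i^2\rho_i\le\tfrac34 .$$

For $z=(z_0,\dots,z_{r-1})\in(\mathbb R^n)^r$ and $k>0$ define

$$E_i(z,k)=\sum_{l=0}^i\binom il k^{-l}z_l,\qquad N_k(z)=\max_{0\le i<r}\|E_i(z,k)\| .$$

Each $N_k$ is a norm, and

$$2^{-r}N_k(z)\le\max_{l}k^{-l}\|z_l\|\le2^rN_k(z),\qquad N_{k'}\le N_k\quad\text{for }k'\ge k. \tag{6}$$

The first two inequalities follow from binomial inversion. For the last, write $1+s/k'=(1-k/k')+(k/k')(1+s/k)$. Taking the $i$th power shows that $E_i(z,k')$ is a convex combination of $E_0(z,k),\dots,E_i(z,k)$.

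The controller passes through levels $j=0,1,\dots$. Level $j$ has two phases: a *probe* on $[t_j,s_j)$, of length $\tau_j=s_j-t_j$, and a *hold* on $[s_j,t_{j+1})$. With $z_r=0$ and $z(t_0)=0$, the control law is

$$\boxed{\begin{aligned}
m(t)&=\mu^{-1}\big(\hat e(t)-\mathrm e^{-\sigma(t-t_0)}\hat e(t_0)\big),\\
\dot z_i&=z_{i+1}+\tbinom r{i+1}\ell^{\,i+1}(m-z_0),\qquad 0\le i<r,\\
\text{probe:}\quad \ell&=0,\qquad u=U_jb,\\
\text{hold:}\quad \ell&=\ell_j=S_j/\tau_j,\qquad k_j=\varepsilon_j/\tau_j,\\
u&=-U_j\operatorname{sat}\big(4E_{r-1}(z,k_j)\big).
\end{aligned}}\tag{7}$$

A phase of level $j$ ends at the infimum of the times at which one of the following tests is met.

- **(a)** In either phase: the supremum of $\|m-z_0\|$ since the start of the phase is at least $\delta_j$.
- **(b)** In a probe with $j\ge1$: $t-t_j\ge\varepsilon_j/k_{j-1}$.
- **(c)** In a hold: $N_{k_j}(z)\ge B_{j+1}$.

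When a phase ends, $z_0$ is reset to the current value of $m$, and the other $z_i$ are kept. The tests are evaluated without this reset. Since $y$ and the unreset $z$ are continuous, a switching instant does not depend on the input applied after it.

If $U_j$ outweighs the load, the duration of the probe reveals the time scale of the plant, and the hold then lasts forever. Otherwise the level may be abandoned, which uses up the margin $B_{j+1}-B_j$. The main difficulty is that arbitrarily many levels may be abandoned, each after a misleading probe. We must show that their errors do not accumulate.

A *solution* of (3), (7) on $[0,\omega)$ has finitely many phases on each compact subinterval, follows the switching rules, and satisfies the differential equations in the sense of Carathéodory within each phase. It is *maximal* if no solution properly extends it.

**Theorem 2.** *There is a constant $C_r\ge1$, depending only on $r$, with the following property. Let (5) hold with $S_0\ge C_r/(\lambda-1)$, which is possible under (1). Consider a system (3) and a reference $y_{\rm ref}\in W^{r,\infty}$ with $\varphi(t_0)\|e(t_0)\|\le\alpha$. Put*

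$$A^*=\min\{A_j: S_j\ge MS_0\}.$$

*Then there is $D_0\ge0$, depending only on $R_i,f,\mathbf T,y^0,y_{\rm ref},M$ and the design, such that, for all $A,d,\eta$ satisfying (4), the closed loop (3), (7) has a solution, and every maximal solution has these properties:*

- *It is global and has finitely many phases.*
- *$\varphi(t)\|e(t)\|\le(1+\alpha)/2$ for all $t\ge t_0$.*
- *$\|u\|_\infty\le\lambda^3A\le\kappa A$, and $z,y,\dots,y^{(r)}$ are bounded.*

*If all $R_i$ and $f$ vanish and $e^{(i)}(t_0)=0$ for $0\le i<r$, then $D_0=0$ is admissible.*

*Proof.* We first show that the tests confine the error, and we bound the perturbation. We then estimate the observer error and deduce that no probe makes $k_j$ too large. Finally, we identify a level that cannot be left. The constant $C_r$ is determined by finitely many requirements of the form $S_0\ge c$ or $(\lambda-1)S_0\ge c$, which we use without further comment.

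Define

$$x(t)=\mu^{-1}\big(e(t)-\mathrm e^{-\sigma(t-t_0)}e(t_0)\big),\qquad \zeta_i=x^{(i)}-z_i\quad(0\le i<r).$$

Let $J$ be the largest index with $A_J\le A$. By (4) and (5),

$$\lambda^2A<U_J\le\lambda^3A,\qquad S_J\ge MS_0,\qquad \|m-x\|\le\delta_jS_j^{-r}\quad(j\le J). \tag{8}$$

Only levels $j\le J$ are considered below. The definitions and test (b) give, for $0\le i<r$,

$$k_j\ge k_{j-1},\qquad \varepsilon_j\le\rho_j,\qquad k_j\le\ell_j\rho_j,\qquad \delta_j(\ell_j/k_j)^i\le\rho_j\le\frac1{4S_j^2}. \tag{9}$$

We use the conventions $k_{-1}=0$ and $\tau_{-1}=\infty$.

*Step 1: We show that $\|x\|\le1$ and that every phase has positive length.* By (8), $\|\zeta_0\|\le\delta_jS_j^{-r}$ at the start of a phase of level $j$. By test (a), $\|\zeta_0\|\le\delta_j(1+S_j^{-r})\le2\delta_j$ throughout the phase, and the final reset moves $z_0$ by at most $2\delta_j$. By continuity of $\zeta_0$,

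$$\text{test (a) cannot end a phase at an instant where }\|\zeta_0\|\le\delta_j/2. \tag{10}$$

In probe $0$ we have $z=0$. For $j\ge1$ put $k=k_{j-1}$. Test (c) of the previous level gives $N_k(z(t_j))\le B_j+4\delta_j\le1$. During the probe, $N_k(\dot z)\le ckN_k(z)$ by (6), and the elapsed time is at most $\varepsilon_j/k$. Hence $N_k(z)\le B_j+c\rho_j$ throughout the probe. By the monotonicity in (6), after the reset we have

$$N_{k_j}(z(s_j))\le B_j+c\rho_j<B_{j+1}. \tag{11}$$

This holds for $j=0$ as well. By (10) and (11), every phase has positive length. In both phases $\|z_0\|\le B_{j+1}\le3/4$, so $\|x\|\le3/4+2\delta_j\le1$.

During a hold, (6) and (9) give $N_{k_j}(\dot z)\le c(k_j+\ell_j\rho_j)\le c\ell_j\rho_j$. Since $B_{j+1}-B_j=S_j^2\rho_j$, it follows from (11) that

$$\text{a hold ended by test (c) lasts at least }S_j/\ell_j. \tag{12}$$

*Step 2: We define $D_0$ and show that $p=\mu x^{(r)}-\Gamma u$ satisfies $\|p\|\le\lambda\gamma A$.* The function $w=y-\mu x=y_{\rm ref}+\mathrm e^{-\sigma(\cdot-t_0)}e(t_0)$ lies in $W^{r,\infty}$ and does not depend on $\Gamma$, $d$ or $\eta$. We have

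$$p=d-y_{\rm ref}^{(r)}+g+\mu\sum_iR_ix^{(i)},\qquad g=f(\mathbf T(\cdots))+\sum_iR_iw^{(i)}-(w-y_{\rm ref})^{(r)}.$$

By Step 1, causality and the BIBO property, $\|g\|\le D_1$ for a constant $D_1$ independent of $\Gamma,d,\eta$.

Let $P$ be the essential supremum of $\|p\|$ on a compact interval $[t_0,t]$ covered by the levels under consideration. There $\mu\|x^{(r)}\|\le8M\gamma A+P$. Extend $x$ to $[t_0-1,t_0]$ by its Taylor polynomial of degree $r-1$. For $h\in(0,1]$, inequality (2) gives

$$\mu\Big\|\sum_iR_ix^{(i)}\Big\|\le D_2+\beta\,(8M\gamma A+P),\qquad \beta=ch\sum_i\|R_i\|.$$

Here $D_2$ depends only on $r,h,\mu$, the $R_i$ and the $x^{(i)}(t_0)$. Fix $h$ so small that $\beta<1$ and $(1+8M\beta)/(1-\beta)\le\lambda$, and define

$$D_0=D_1+D_2+\mu\delta_0\max_{1\le i<r}\big(\|x^{(i)}(t_0)\|/\delta_0\big)^{r/i}.$$

In the special case at the end of the theorem, all three terms can be taken to be zero. By (4), $P\le\gamma A+\beta(8M\gamma A+P)$, and so $P\le\lambda\gamma A$.

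On level $j$ we therefore have $\|x^{(r)}\|\le G_j=\delta_jL_j^r$, where

$$G_j=\gamma(MU_j+\lambda A)/\mu,\qquad L_j=(G_j/\delta_j)^{1/r}.$$

The sequence $(L_j)$ is nondecreasing. Since $G_0\ge D_0/\mu$, we also have

$$\|\zeta_i(t_0)\|\le\delta_0L_0^i,\qquad 1\le i<r. \tag{13}$$

*Step 3: We estimate the observer error.* We omit the index $j$ on $\delta,S,L,\tau$. Within a phase, $\dot\zeta_i=\zeta_{i+1}+g_i$, where $\zeta_r=x^{(r)}$ and $\|g_i\|\le c\delta\ell^{i+1}$. Let $H\ge\max\{\ell,L\}$. For $t,t'$ in the phase with $|t'-t|\le1/H$, repeated integration yields

$$\Big\|\zeta_i(t')-\sum_{l=i}^{r-1}\frac{(t'-t)^{l-i}}{(l-i)!}\zeta_l(t)\Big\|\le c\delta H^i. \tag{14}$$

Suppose that at time $t$ the phase has lasted at least $1/H$. Since $\|\zeta_0\|\le2\delta$, the polynomial in (14) with $i=0$ is bounded by $c\delta$ on $[t-1/H,t]$. Bounding its coefficients gives

$$\|\zeta_i(t)\|\le c\delta H^i,\qquad 0\le i<r. \tag{15}$$

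The constant does not depend on the errors at the start of the phase.

Applied to the probe with $H=\max\{1/\tau,L\}$, this gives

$$\|\zeta_i(s_j)\|\le c\delta\max\{1/\tau,L\}^i\quad(1\le i<r),\qquad \|\zeta_0(s_j)\|\le\delta S^{-r}. \tag{16}$$

During the hold, the variables $\ell_j^{-i}\zeta_i$ obey, in the time $\ell_jt$, a fixed linear system with all eigenvalues at $-1$. Its inputs are $m-x$ and $\ell_j^{-r}x^{(r)}$. Put

$$q_j=\max\{1,L\tau\}/S .$$

Both inputs are bounded by $\delta q_j^r$. If $q_j\le1$, then (16) and variation of constants give

$$\ell_j^{-i}\|\zeta_i(t)\|\le c\delta\big(q_j\mathrm e^{-\ell_j(t-s_j)/2}+q_j^r\big),\qquad 0\le i<r. \tag{17}$$

Fix $q_*\in(0,1]$, depending only on $r$, such that the right-hand side is at most $\delta/2$ whenever $q_j\le q_*$. By (10), test (a) then cannot end the hold.

*Step 4: We show that*

$$\mu k_j^r\le c\gamma\big(MU_j/S_j+\lambda A/S_0\big). \tag{18}$$

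We first claim that

$$\|\zeta_i(t_j)\|\le c\delta_j\max\big\{S_j^{-1}\tau_{j-1}^{-i},\,(S_jL_j)^i\big\},\qquad 1\le i<r. \tag{19}$$

For $j=0$ this follows from (13). For $j\ge1$, let unindexed quantities refer to level $j-1$, and distinguish two cases.

If $L\tau\le1$, then $q_{j-1}=1/S\le q_*$, so the hold was ended by test (c). By (12) and (17),

$$\|\zeta_i(t_j)\|\le c\delta\big(\mathrm e^{-S/2}+S^{-r}\big)(S/\tau)^i\le c\delta S^{-1}\tau^{-i}.$$

If $L\tau>1$, then $H=SL$ exceeds $\ell_{j-1}$. If the hold lasted at least $1/H$, use (15). Otherwise use (14), starting from (16). Either way $\|\zeta_i(t_j)\|\le c\delta(SL)^i$.

Now (19) follows from $\delta_{j-1}\le2\delta_j$, $S_{j-1}\le S_j\le2S_{j-1}$ and $L_{j-1}\le L_j$.

Let $c_0\in(0,1]$. In probe $j$, for $h\le\min\{\tau_{j-1},c_0/(S_jL_j)\}$, Taylor's formula and (19) give

$$\|\zeta_0(t_j+h)\|\le\delta_jS_j^{-r}+\sum_{i=1}^{r-1}h^i\|\zeta_i(t_j)\|+\delta_j(L_jh)^r\le c\delta_j\big(S_j^{-1}+c_0\big).$$

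Fix $c_0$, depending only on $r$, so that this is at most $\delta_j/2$. By (10), either the probe is ended by test (b), and then $k_j=k_{j-1}$, or $\tau_j>\min\{\tau_{j-1},c_0/(S_jL_j)\}$. The sequence $(\varepsilon_j)$ is nonincreasing and $\varepsilon_jS_jL_j=G_j^{1/r}/S_j$. Hence in both cases

$$k_j\le\max\big\{k_{j-1},\ G_j^{1/r}/(c_0S_j)\big\}.$$

No constant multiplies $k_{j-1}$, so induction gives $k_j^r\le c\max_{l\le j}G_l/S_l$. By (5), $U_l/S_l$ is nondecreasing, and (18) follows.

*Step 5: We show that level $J$, if reached, is never left.* We omit the index $J$. By (8),

$$U-\lambda A\ge\tfrac12(\lambda-1)U,\qquad \mu G\le2M\gamma U.$$

During the probe, $z_0$ is a polynomial of degree less than $r$. Hence

$$\langle b,\zeta_0^{(r)}\rangle=\mu^{-1}\langle b,U\Gamma b+p\rangle\ge\frac{(\lambda-1)G}{4M}.$$

If the probe has lasted for time $h$, take the $r$th difference of $\langle b,\zeta_0\rangle$ with step $h/r$. This gives

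$$\frac{(\lambda-1)G}{4M}\Big(\frac hr\Big)^r\le2^{r+1}\delta .$$

Thus $L\tau\le cM/(\lambda-1)$, and by (8), $q_J\le c/((\lambda-1)S_0)\le q_*$. So test (a) cannot end the hold. Moreover $\|\zeta_i\|\le\delta\ell^i$ during the hold, and (6) and (9) give

$$N_k(\zeta)\le2^r\rho\le\tfrac14. \tag{20}$$

It remains to exclude test (c). Let $X=(x,\dots,x^{(r-1)})$ and $\theta_i=E_i(X,k)$. During the hold $N_k(X)\le1$, and therefore

$$\dot\theta_i=k(\theta_{i+1}-\theta_i)\quad(i<r-1),\qquad \|k^{r-1}\dot\theta_{r-1}-x^{(r)}\|\le ck^r. \tag{21}$$

Suppose that $\|\theta_{r-1}\|\ge1/2$, and put $v=\theta_{r-1}/\|\theta_{r-1}\|$. By (20), the saturation in (7) is active and $\|u+Uv\|\le c\rho U$. Using Step 2, (8), (18) and $M\rho\le1/S_0$, we obtain

$$\begin{aligned}
\mu k^{r-1}\frac{d}{dt}\|\theta_{r-1}\|&\le-\gamma U+cM\gamma\rho U+\lambda\gamma A+c\mu k^r\\
&\le\gamma U\Big(-\frac{\lambda-1}2+\frac c{S_0}\Big)<0 .
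\end{aligned}$$

By (11) and (20), $N_k(X(s_J))\le\bar B$ with $\bar B=B_J+c\rho\ge1/2$. Hence $\|\theta_{r-1}\|\le\bar B$ throughout the hold. The first equation in (21) passes this bound on to $\theta_{r-2},\dots,\theta_0$ in turn. Consequently

$$N_k(z)\le\bar B+2^r\rho<B_J+S^2\rho=B_{J+1},$$

and test (c) is never met.

*Step 6: We conclude.* Within a phase, the closed loop is a functional differential equation with operator $\mathbf T$. Its right-hand side is measurable in $t$, continuous in the other arguments and locally bounded. Such an equation has a solution for each continuous initial history, each solution has a maximal extension, and a bounded maximal solution is global. This is [18, Thm. B.1], in the form used in [1].

We apply this result phase by phase. By Steps 1 and 2 and (2), the state is bounded in each phase, so a maximal solution cannot terminate inside one. By Step 5 there are at most $2J+2$ phases. Hence every maximal solution is global and bounded, and $\|u\|_\infty\le U_J\le\lambda^3A$.

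Finally, $\varphi(t)\mathrm e^{-\sigma(t-t_0)}\le\varphi(t_0)$. With $\|x\|\le1$ this gives $\varphi\|e\|\le\alpha+\mu\|\varphi\|_\infty=(1+\alpha)/2$. ∎

For integrator chains, the theorem yields a comparison with inputs chosen offline, as in competitive analysis [19].

**Corollary 3.** *Consider $y^{(r)}=\gamma u+d$ with any $\gamma>0$ and $d\in L^\infty$, and a bounded measurable reference. Let $A\ge A_0$. Suppose that some input $u^*$ with $\|u^*\|_\infty\le A$ produces, from the same initial data, an output $y^*$ with*

$$\|y^*(t)-y_{\rm ref}(t)\|+\|\eta(t)\|\le\nu(A),\qquad t\ge t_0 .$$

*Then the controller of Theorem 2, with $\alpha=0$, achieves $\varphi\|e\|\le3/4$ and $\|u\|_\infty\le\kappa A$.*

The input $u^*$ may use $\gamma$ and the whole future of $d$ and $y_{\rm ref}$.

*Proof.* By (2), $y^*\in W^{r,\infty}$, and $\|d-(y^*)^{(r)}\|_\infty\le\gamma A$. Apply Theorem 2 with reference $y^*$ and noise $\eta+y^*-y_{\rm ref}$. Here $M=1$, $A^*=A_0$ and $D_0=0$. We obtain the input bound and $\varphi\|y-y^*\|\le1/2$. By (5), $\nu(A)\le\mu/2$, so $\varphi\|y^*-y_{\rm ref}\|\le1/4$. ∎

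**Remark 4.** Without noise, the controller designed for $\nu(A)=(1+\ln A)^{-p}$, $p>r$, also tracks every reference in $W^{1,\infty}$, as does the controller of [1]. To see this, extend the reference constantly to the left and convolve it with a smooth kernel supported in $[0,A^{-1/r}]$. The difference is $O(A^{-1/r})$ and can be counted as noise. The first $r$ derivatives of the smoothed reference vanish at $t_0$ and are $O(A^{1-1/r})$, so $D_0=O(A^{1-1/r})$. Thus (4) holds for large $A$. The difference adds at most $(1-\alpha)/4$ to $\varphi\|e\|$.

**Remark 5.** The guarantees come at a price compared with [1]. The input is discontinuous at switching instants, the level never decreases, and the constants in (5) are conservative. Nothing is claimed when the noise is too large for (4) to hold with any $A$.

## 4. Sharpness of the noise condition

Fix $D>0$ and consider the scalar systems

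$$y^{(r)}=\gamma u+D,\qquad y(0)=\dots=y^{(r-1)}(0)=0,\qquad \gamma=D/A, \tag{22}$$

with $y_{\rm ref}=0$. For $r=2$ this is a body of unknown mass released under gravity. Any input that keeps $y$ bounded has $\|u\|_\infty\ge A$. If $\gamma$ were known, $u=-A$ would solve the problem without any measurement. Every limitation found here is therefore caused by the unknown gain.

A *causal controller* assigns to each continuous measurement $\hat e$ a time $\omega\in(0,\infty]$ and an input $u\in L^\infty_{\rm loc}([0,\omega),\mathbb R)$. The input must be unbounded if $\omega<\infty$, and $u|_{[0,t]}$ may depend only on $\hat e|_{[0,t]}$. Neither continuity nor finite dimension is required, and (7) is such a controller.

**Theorem 6.** *Let $\nu>0$ be nonincreasing and $\kappa(\cdot)>0$ nondecreasing on $[A^*,\infty)$, and let $\bar y>0$. Suppose that a causal controller has the following property. For every $A\ge A^*$ and every continuous noise with $|\eta|\le\nu(A)$, each closed-loop solution of (22) on a compact interval satisfies $|y|\le\bar y$ and $|u|\le\kappa(A)A$ almost everywhere. Then*

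$$\int_{A^*}^\infty\Big(\frac{\nu(A)}{\kappa(A)}\Big)^{1/r}\frac{dA}A\le c\big(\bar y+\nu(A^*)\big)^{1/r}. \tag{23}$$

*Proof.* We show the controller the uncontrolled motion. Its response must pass through all amplitudes within a fixed time, but cannot pass through any of them quickly.

*Step 1: We hide the effect of the input in the noise.* Let $u_0$, defined on $[0,\omega)$, be the response to $\hat e_0(t)=Dt^r/r!$. Write $I^r$ for $r$-fold integration from $0$. Let $v=I^r|u_0|$, extended by zero to $t<0$. This function is continuous and nondecreasing. Define $T$ by $\hat e_0(T)=\bar y+\nu(A^*)$, and put $V(A)=A\nu(A)/D$.

Suppose that $t<\omega$ and $v(t)\le V(A)$. On $[0,t]$ set

$$y=\hat e_0+\gamma I^ru_0,\qquad \eta=-\gamma I^ru_0,$$

and continue $\eta$ as a constant. Then $|\eta|\le\nu(A)$ and $y+\eta=\hat e_0$ on $[0,t]$, so $(y,u_0)$ is a closed-loop solution of (22). Hence $|u_0|\le\kappa(A)A$ on $[0,t]$, and $t\le T$.

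If $v\le V(A)$ held on all of $[0,\omega)$, then $\omega$ would be finite and $u_0$ bounded, which is excluded. Thus $v$ reaches $V(A)$ no later than $T$.

*Step 2: We bound the growth rate of $v$.* Until $v$ reaches $V(A)$, we have $|v^{(r)}|\le\kappa(A)A$. Apply (2) with

$$h(A)=\Big(\frac{V(A)}{\kappa(A)A}\Big)^{1/r}=\Big(\frac{\nu(A)}{D\kappa(A)}\Big)^{1/r}.$$

This gives $\dot v\le cV(A)/h(A)$. Therefore $v$ spends time at least $h(A)/c$ in the interval $(V(A)/2,V(A))$, and it does so before $T$.

*Step 3: We add these times.* Let $\nu_j,V_j,h_j$ be the values at $A=4^jA^*$. Call $j$ a *record* if $2^j\nu_j\ge2^i\nu_i$ for all $i\le j$. If $j$ is a record and $i<j$, then $V_j\ge2V_i$. The intervals $(V_j/2,V_j)$ belonging to records are thus disjoint, and

$$\sum_{j\text{ record}}h_j\le cT .$$

For arbitrary $j$, let $i\le j$ maximize $2^i\nu_i$. Then $i$ is a record, and $h_j\le2^{(i-j)/r}h_i$ because $\kappa$ is nondecreasing. Summing a geometric series gives $\sum_jh_j\le cT$. Since $\nu/\kappa$ is nonincreasing, the integral in (23) is at most

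$$(\ln4)\,D^{1/r}\sum_jh_j\le cD^{1/r}T\le c\big(\bar y+\nu(A^*)\big)^{1/r}.\qquad\blacksquare$$

Suppose now that a causal controller meets the objective of Section 2.2 with some finite $\kappa$. For (22), condition (4) admits the load $\vartheta D/\gamma$, where $\vartheta=1+D_0/D$ does not depend on $\gamma$. Theorem 6 then applies with $\nu(\vartheta\,\cdot)$, the constant $\vartheta\kappa$ and $\bar y=1/\inf\varphi$, and it yields (1). Together with Lemma 1 and Theorem 2, this proves that **(1) is necessary and sufficient**.

For $\nu(A)=(1+\ln A)^{-p}$ with $0\le p\le r$, Theorem 6 even rules out input bounds of order $A(\ln A)^{r-p}$.

**Remark 7.** Apply the controller of [1] to (22) with $\varphi\equiv1$ and no noise. Its state $\xi_1$ is obtained from $u$ by a stable filter of static gain $1/(r-1)!$, and it stays within a fixed distance of $-e/(1-e^2)$. All signals are bounded, so the time average of $u$ is $-A$ and that of $\xi_1$ is $-A/(r-1)!$. Hence $e$ comes within $O(1/A)$ of the funnel boundary. A measurement jump of that size takes the controller out of its domain.

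## 5. Conclusion

For the systems (3), with known relative degree and references in $W^{r,\infty}$, condition (1) decides how much noise is compatible with an input proportional to the load, uniformly in the size of the gain. When it holds, the proportionality factor can be made arbitrarily close to one. When it fails, no finite factor is possible. Sensitivity to noise is therefore unavoidable in this setting, but the tolerance need only decay like a power of $1/\ln A$, and the critical power is the relative degree.

We have not determined which unbounded factors $\kappa(A)$ are attainable; for these, (23) is shown only to be necessary. It also remains open whether the threshold can be reached by a continuous controller whose gain decreases again when the load subsides.
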